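# Tensor Robust Principal Component Analysis Is Hard at Tubal Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor Robust Principal Component Analysis (TRPCA) splits an $n\times n\times N$ tensor into a part of low tubal rank and a sparse error. Lu et al. proved that a convex program does this exactly under a standard and a joint incoherence condition. We ask how far the joint condition can be weakened. Under the planted clique conjecture, it cannot be dropped even in the most favorable case. For $N\ge n^{2+\epsilon}$, no polynomial-time algorithm approximates all tensors of tubal rank one with nearly optimal standard incoherence and condition number. Matrices have no such hard instances. We also give two unconditional lower bounds that nearly match the joint condition at every polynomial tube length. Every penalty on the Fourier singular values, convex or not, fails once the condition is relaxed by a factor $O(\log^2(nN))$. Every polynomial estimator of degree $(\log n)^{5/4}$ fails once it is relaxed by $n^{o(1)}$, although exhaustive search succeeds.

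## 1 Introduction

Robust PCA [1] recovers a low-rank matrix when a constant fraction of its entries, at random positions, is grossly corrupted. Lu, Feng, Chen, Liu, Lin and Yan [2] extended it to 3-way tensors through the t-product [3]. Given $\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n\times n\times N}$, they solve
$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad \mathcal X=\mathcal L+\mathcal E, \tag{1}$$
where $\|\cdot\|_*$ is the tensor nuclear norm (TNN). Let $\mathcal L_0=\mathcal U*\mathcal S*\mathcal V^*$ be the skinny t-SVD. Their guarantee depends on two numbers,
$$\eta=\max_i\max\{\|\mathcal U(i,:,:)\|_F^2,\ \|\mathcal V(i,:,:)\|_F^2\},\qquad \nu=nN\,\|\mathcal U*\mathcal V^*\|_\infty^2 ,$$
which measure standard and joint incoherence. Both must be $O(1/\log^2(nN))$. Jiang and Ng [4] proved a similar guarantee with missing entries.

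The joint condition is unnecessary for tensor completion [5]. To justify it, [2] refers to Chen's planted clique lower bound for matrices [6]. That bound leaves the tensor question open in two ways. Its instances have $\eta=n^{-1/2+\epsilon}$, far from the optimum $1/n$. Moreover, when placed in one frontal slice they have $\nu=Nn^{2\epsilon}$, which leaves room to improve [2] by a factor $N$.

Other lower bounds concern different models. Those of [7] treat tensor clustering and assume hypergraph planted clique. Those of [8], [9] treat multi-frequency synchronization with Gaussian noise and at most $n^{o(1)}$ frequencies.

Our starting point is that the t-product multiplies delays. The tensor with entries $\mathbf 1[t=a_i-b_j \bmod N]$ has tubal rank one and $\eta=1/n$. Yet it is very sparse, and its support is hidden by the delays $a_i,b_j$. This leads to three contributions.

1. We show that changing the penalty in (1) cannot help. Every function of the Fourier singular values fails at constant $\nu$.
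2. We reduce planted clique to TRPCA at tubal rank one. For $N\ge n^{2+\epsilon}$, the instances have $\eta=(1+o(1))/n$.
3. For every polynomially bounded $N$, we construct tensors of tubal rank one with $\nu\le n^{o(1)}$ that low-degree polynomials cannot estimate.

Table 1 compares the bounds. The reduction does not reach $\nu=n^{o(1)}$ when $N$ grows polynomially. At that threshold, our bounds cover only the two stated classes of estimators.

**Table 1.** Limits of TRPCA at a constant error rate $\rho$. PC means that the bound assumes the planted clique conjecture.

| Estimators | Outcome | $\eta$ at most | $\nu$ at most |
|---|---|---|---|
| Program (1) [2] | succeeds | $c/\log^2(nN)$ | $c/\log^2(nN)$ |
| Polynomial time, PC [6] | fail | $n^{-1/2+\epsilon}$ | $Nn^{2\epsilon}$ |
| Polynomial time, PC, $N\le n^2$ (Thm. 4.1) | fail | $(n\sqrt N)^{-1/2+2\epsilon}$ | $\sqrt N n^{5\epsilon}$ |
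| Polynomial time, PC, $N\ge n^{2+\epsilon}$ (Thm. 4.1) | fail | $(1+o(1))/n$ | $(1+o(1))N/n$ |
| Low degree (Thm. 4.2) | fail | $(1+o(1))/n+(nN)^{-1/2+o(1)}$ | $n^{o(1)}$ |
| Spectral penalties (Thm. 3.1) | fail | $O(1/n+(nN)^{-1/2})$ | $4/\rho$ |

Section 2 fixes notation. Section 3 treats spectral penalties, Section 4 gives the computational lower bounds, and Section 5 concludes. The proofs are in the Appendix.

## 2 Notations and Preliminaries

### 2.1 Notations

Tensors are written in script letters. We write $N$ for the third dimension, called $n_3$ in [2], and index frontal slices by $\mathbb Z_N$. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. We set $\ell=\log n$ and take $n$ large. The letter $C$ denotes constants that depend only on parameters declared fixed.

### 2.2 T-product and T-SVD

For $\omega^N=1$, the Fourier slice of $\mathcal A$ is $\hat A(\omega)=\sum_t\mathcal A(:,:,t)\omega^t$. The t-product and the conjugate transpose act slice by slice in this domain. The tubal rank is the largest rank of a Fourier slice. The average rank and the TNN are the averages of the ranks and of the nuclear norms of the slices.

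For $\mathcal A,\mathcal B\in\mathbb R^{n\times1\times N}$ with entries $A_{ia},B_{jb}$, we have
$$(\mathcal A*\mathcal B^*)_{ijt}=\sum_{a-b=t}A_{ia}B_{jb}. \tag{2}$$
Suppose that the vectors $\hat A(\omega),\hat B(\omega)$ never vanish. Then $\mathcal A*\mathcal B^*$ has tubal rank one. Its slice at $\omega$ has singular value $\|\hat A(\omega)\|\|\hat B(\omega)\|$, and we may take $\hat U=\hat A/\|\hat A\|$ and $\hat V=\hat B/\|\hat B\|$. By Parseval's identity,
$$\|\mathcal U(i,:,:)\|_F^2\le\frac{\sum_aA_{ia}^2}{\min_\omega\|\hat A(\omega)\|^2}. \tag{3}$$

### 2.3 Tensor Incoherence Conditions

At tubal rank $r$ we always have $\eta\ge r/n$. The Cauchy–Schwarz inequality gives
$$\nu\le nN\eta^2. \tag{4}$$
The smallest parameter $\mu$ allowed in [2] satisfies $\mu r/(nN)=\max(\eta,\nu)$. Their main result can therefore be stated as follows.

**Theorem 2.1** ([2, Theorem 4.1]). *There are constants $\rho_r,\rho_s>0$ with the following property. Suppose that $\max(\eta,\nu)\le\rho_r/\log^2(nN)$. Let $\mathcal E_0$ have fixed signs and a uniformly random support of a given size at most $\rho_sn^2N$. Then (1) with $\lambda=1/\sqrt{nN}$ recovers $\mathcal L_0$ with high probability.*

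We use the Bernoulli version of this error model, as do the proofs in [2]. The notation $\Omega\sim\mathrm{Ber}(\rho)$ means that each position lies in $\Omega$ independently with probability $\rho$. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

## 3 Spectral Penalties

The TNN is the convex envelope of the average rank on the unit spectral ball [2]. One might hope to weaken the joint condition by using a closer, nonconvex surrogate.

**Definition 3.1 (Spectral penalty).** A spectral penalty is a real function $f(\mathcal L)$ that depends only on the singular values of the Fourier slices of $\mathcal L$.

Examples are the TNN, its weighted and truncated forms, Schatten quasi-norms, the tubal rank and the average rank.

**Theorem 3.1.** *Fix $\rho\in(0,1/2)$. For all large $n$ and every $N$, there is an explicit $\mathcal L_0$ of tubal rank one with*
$$\eta\le\max\Big\{\frac1{n-1},\frac2{\sqrt{\rho nN}}\Big\},\qquad\nu\le\frac4\rho,$$
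*for which the following holds. Let $\mathcal E_0$ have support $\Omega\sim\mathrm{Ber}(\rho)$, independent uniform signs, and magnitudes $(\rho nN)^{-1/2}$. With probability $1-O(1/n)$, there is no spectral penalty $f$ and no $\lambda>0$ for which $\mathcal L_0$ minimizes $f(\mathcal L)+\lambda\|\mathcal X-\mathcal L\|_1$.*

Thus the joint condition is not a cost of convex relaxation. The average rank itself needs it.

## 4 Computational Limits of TRPCA

### 4.1 The Planted Clique Conjecture

**Conjecture PC($q$).** *Fix $q\in(0,1)$ and $\epsilon>0$. Plant a uniformly located clique, of a prescribed size between $W^\epsilon$ and $W^{1/2-\epsilon}$, in the random graph $G(W,q)$. No randomized polynomial-time algorithm finds it with probability at least $1/2$ for all large $W$.*

The density $q$ will correspond to the error rate $\rho=q/(1+q)$. So $q=1/2$ gives $\rho=1/3$, as in [6]. Smaller rates need the conjecture at smaller constant densities, which is not known to follow from the case $q=1/2$ [10].

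### 4.2 Main Results

**Theorem 4.1.** *Fix $\rho\in(0,1/2)$, $\gamma\ge0$, $\epsilon\in(0,1/5]$ and $c\in(0,1)$. Put*
$$N=\lceil n^\gamma\rceil,\qquad h=\lfloor\sqrt N\rfloor,\qquad K=\lfloor(nh)^{1/2-\epsilon}\rfloor .$$
*Let $\mathfrak C$ consist of the tensors of tubal rank one with entries in $\{0,\pm1\}$ such that every Fourier slice has its largest singular value in $[(1-c)K,(1+c)K]$, and*
$$\eta\le\frac{1+c}n+\frac{\ell^7}K .$$
*Assume PC($\rho/(1-\rho)$). Then no randomized polynomial-time algorithm has the following guarantee for all large $n$. For every $\mathcal L_0\in\mathfrak C$ and every sign tensor $\mathcal M$, given $\mathcal L_0+\mathcal P_\Omega\mathcal M$ with $\Omega\sim\mathrm{Ber}(\rho)$, it returns with probability at least $2/3$ a tensor $\mathcal L'$ such that*
$$\|\mathcal L'-\mathcal L_0\|_F^2\le(1-c)\|\mathcal L_0\|_F^2. \tag{5}$$

If $\gamma>2$ and $\epsilon$ is small, then $\ell^7/K=o(1/n)$. The hard tensors then have the smallest nonzero tubal rank, and their standard incoherence and condition number are arbitrarily close to optimal. Even a fixed relative improvement on the zero estimate is intractable. By (4) and Theorem 2.1, rank-one matrices with $\eta=O(1/n)$ are easy at small error rates.

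If $\gamma\le2$, then (4) gives $\nu\le\sqrt N\,n^{5\epsilon}$ on $\mathfrak C$. This gains a factor of about $\sqrt N$ on [6]. The next theorem removes the remaining factor $\sqrt N$ for polynomial estimators.

**Theorem 4.2.** *Fix $\rho\in(0,1/2)$ and $\gamma\ge0$, and put $\tau=-\log(1-\rho)$. Let $1\le N\le n^\gamma$, $n^{-1/2}\le\theta\le1$ and $K=\sqrt{\theta nN}$. Let $\mathcal E_0$ have independent $\mathrm{Poisson}(\tau)$ entries, so that its support is $\mathrm{Ber}(\rho)$. There is a random $\mathcal L_0$, independent of $\mathcal E_0$, with the following properties.*

*(a) It always has tubal rank one, with*
$$\eta\le\frac{1+o(1)}n+\frac{\ell^C}K,\qquad\nu\le\frac{\ell^C}\theta .$$

*(b) Suppose that the integer $D\ge1$ satisfies*
$$\sqrt D\,\log\frac{2(D+1)^{12}}\tau\le\log\frac1\theta. \tag{6}$$
*Then every map $F$ whose entries are polynomials of degree at most $D$ obeys*
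$$\mathbb E\|F(\mathcal X)-\mathcal L_0\|_F^2\ge(1-o(1))\,\mathbb E\|\mathcal L_0\|_F^2 .$$

*(c) With probability $1-o(1)$, an exhaustive search returns $\mathcal L'$ with $\|\mathcal L'-\mathcal L_0\|_F^2\le(\ell^C/K)\|\mathcal L_0\|_F^2$.*

Taking $\theta=\exp(-\ell^{2/3})$ gives $\nu\le n^{o(1)}$ and allows $D=\lfloor\ell^{5/4}\rfloor$. Taking $\theta=n^{-\epsilon}$ allows $D$ of order $(\ell/\log\ell)^2$.

The result is strongest for long tubes, $N\ge n^{1+\epsilon}$, where standard incoherence no longer controls $\nu$ usefully. There the first choice of $\theta$ gives tensors with asymptotically optimal $\eta$ that miss the hypothesis of Theorem 2.1 by at most a factor $n^{o(1)}$.

Polynomials of logarithmic degree capture power iteration and many other efficient estimators [11]. Their failure is evidence, but not proof, of hardness for all algorithms.

### 4.3 The Hard Instances

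Theorem 4.1 uses Algorithm 1. The substitution $(a,b)\mapsto a+hb$ packs an $h\times h$ block of a graph into one tube and turns outer products into convolutions. A very coherent rank-one matrix thus becomes an incoherent tensor of tubal rank one. The edge deletion in step 3 is adapted from [6].

> **Algorithm 1: From planted clique to TRPCA**
>
> **Input:** a graph $G$ on $W=2nh$ vertices.
>
> 1. Split the vertices into left vertices $u=(i,a)$ and right vertices $v=(j,b)$, with $1\le i,j\le n$ and $0\le a,b<h$.
> 2. Give every vertex an independent uniform sign $\sigma$.
> 3. Delete each edge independently with probability $\rho$.
> 4. Set $\mathcal X_{i,j,a+hb}=\sigma_u\sigma_v$ if $uv$ is a remaining edge, and $0$ otherwise.
> 5. Fill the slices $h^2\le t<N$ with independent Bernoulli($\rho$) entries.

Algorithm 1 uses only $\sqrt N$ delays on each side. For Theorem 4.2 we use all $N$ of them:
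$$\mathcal L_0=\mathcal A*\mathcal B^*,\qquad A_{ia},B_{jb}\ \text{independent Poisson}(p),\qquad p=\frac K{nN}. \tag{7}$$
We then condition on an event of overwhelming probability. Each entry of (7) is a sum of $N$ products, and the proof must show that this folding does not help a polynomial estimator. It must also bound $\mathcal U*\mathcal V^*$ entrywise, although this tensor is defined by a normalization in the Fourier domain.

## 5 Conclusions and Future Work

At every polynomial tube length, the joint condition of [2] is tight up to a factor $O(\log^2 n)$ for spectral penalties, and up to $n^{o(1)}$ for low-degree polynomials. Under the planted clique conjecture, no efficient algorithm can dispense with it, even at tubal rank one.

The main open question is whether a reduction can reach nearly optimal standard incoherence for $n^{1+\epsilon}\le N\le n^2$. Rectangular frontal slices and transforms other than the DFT also remain to be studied.

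# Appendix

Section A collects concentration bounds. Section B proves Theorems 3.1 and 4.1. Section C derives Theorem 4.2 from three lemmas, which are proved in Section D.

## A Preliminaries

Let $k$ be the even integer in $[\ell^5,\ell^5+2)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^Ce^{-k}$. This notion is preserved by polynomially many intersections. By Markov's inequality, $|Y|\le e\|Y\|_{L^k}$ w.o.p.

For independent $Y_s\in[0,\beta]$ with total mean at most $m$, Bernstein's inequality gives
$$\sum_sY_s\le(1+1/\ell)m+\ell\beta k\quad\text{w.o.p.} \tag{8}$$
The same bound, with $\beta=1$, holds for hypergeometric variables [12].

**Lemma A.1.** *Split $T$ independent, centered complex variables of modulus one into groups of sizes $m_i$. Let $Z_i$ be the group sums and $x=\sum_i|Z_i|^2/T$. For $s\ge2$,*
$$\|Z_i\|_{L^s}\le C\sqrt{sm_i},\qquad\|x-1\|_{L^s}\le Cs^{3/2}\sqrt{\max_im_i/T}.$$
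*In particular, if $\max_im_i/T\le n^{-1/5}$, then $|x-1|\le n^{-1/12}$ w.o.p.*

*Proof.* For independent centered variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum_j Y_j\|_{L^s}\le C\sqrt s\,(\sum_j\|Y_j\|_{L^s}^2)^{1/2}$. Apply it first within each group. Then apply it to the variables $|Z_i|^2-m_i$, which are centered and have $L^s$ norm at most $Csm_i$. ∎

## B Proofs of Theorem 3.1 and Theorem 4.1

### B.1 Proof of Theorem 3.1

**Step 1: The tensor.** Let $K$ be the largest even integer not exceeding $\min\{n,\sqrt{\rho nN/2}\}$. Let $m$ be the largest power of two with $K^2m\le\rho nN/2$. For large $n$ we have $m\le N$.

The Rudin–Shapiro polynomials $P_1,P_2$ have $m$ coefficients equal to $\pm1$, and satisfy $|P_1|^2+|P_2|^2=2m$ on the unit circle. For $i,j\le K$, let the tube $\mathcal L_0(i,j,:)$ list the coefficients of $P_1$ if $j$ is odd and of $P_2$ if $j$ is even, divided by $K\sqrt m$. All other entries are zero.

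Every Fourier slice has rank one and singular value $1$, so $\mathcal U*\mathcal V^*=\mathcal L_0$. Hence
$$\eta=\frac1K,\qquad\nu=\frac{nN}{K^2m}<\frac4\rho,\qquad\|\mathcal L_0\|_1=K\sqrt m\le\sqrt{\rho nN/2}.$$

**Step 2: A better feasible point.** Let $\mathcal Z$ agree with $\mathcal E_0$ on the first horizontal slice and vanish elsewhere. Obtain $\mathcal L'$ by scaling each Fourier slice of $\mathcal Z$ to norm one, using $e_1e_1^\top$ for a zero slice. Then $\mathcal L'$ is real and has the same Fourier singular values as $\mathcal L_0$.

The variable $\|\hat Z(\omega)\|_F^2$ has mean one. It is a sum of $n$ independent terms, each with second moment at most $(3+1/\rho)/n^2$. Therefore
$$\mathbb E\|\mathcal L'-\mathcal Z\|_F^2\le\frac1N\sum_\omega\mathbb E\big(\|\hat Z(\omega)\|_F^2-1\big)^2\le\frac{3+1/\rho}n .$$
The difference has at most $nN$ nonzero entries. By the inequalities of Markov and Chebyshev, with probability $1-O(1/n)$,
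$$\|\mathcal L'-\mathcal Z\|_1\le0.1\sqrt{\rho nN},\qquad\|\mathcal Z\|_1\ge0.9\sqrt{\rho nN}.$$
On this event,
$$\|\mathcal X-\mathcal L'\|_1\le\|\mathcal L_0\|_1+\|\mathcal E_0\|_1-\|\mathcal Z\|_1+\|\mathcal Z-\mathcal L'\|_1<\|\mathcal E_0\|_1,$$
while $f(\mathcal L')=f(\mathcal L_0)$ for every spectral penalty. ∎

### B.2 Proof of Theorem 4.1

Suppose that such an algorithm exists. Let $q=\rho/(1-\rho)$, and let $G$ be $G(W,q)$ with a planted clique $Q$ of size $2K$, where $W=2nh$. Then $W^{1/4}\le2K\le W^{1/2-\epsilon/2}$. We find $Q$ in polynomial time with probability at least $2/3-o(1)$. Other graph sizes are handled by adding fresh random vertices and relabeling at random, since consecutive values of $2nh$ have bounded ratio.

**Step 1: The errors.** Run Algorithm 1. For $u=(i,a)$ and $v=(j,b)$, put
$$A_{ia}=\sigma_u\mathbf 1[u\in Q],\qquad B_{j,-hb}=\sigma_v\mathbf 1[v\in Q],$$
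with all other entries zero. Let $\mathcal L_0=\mathcal A*\mathcal B^*$. The numbers $a+hb$ are distinct modulo $N$. By (2), the entry of $\mathcal L_0$ at $(i,j,a+hb)$ is $\sigma_u\sigma_v\mathbf 1[u,v\in Q]$, and the remaining slices vanish.

Condition on $Q$ and the signs. The entries of $\mathcal X-\mathcal L_0$ are independent, and each has one possible nonzero value.

- If $u,v\in Q$, the value is $-\sigma_u\sigma_v$, with probability $\rho$.
- For any other pair, it is $\sigma_u\sigma_v$, with probability $q(1-\rho)=\rho$.
- In the remaining slices, it is $1$, with probability $\rho$.

So $\mathcal X=\mathcal L_0+\mathcal P_\Omega\mathcal M$, with $\mathcal M$ fixed and $\Omega\sim\mathrm{Ber}(\rho)$.

**Step 2: Membership in $\mathfrak C$.** Let $Q_L,Q_R$ be the two sides of $Q$. With probability $1-o(1)$, both have size $(1+o(1))K$. The count $m_i=\sum_aA_{ia}^2$ is hypergeometric with mean $K/n$. By (8), $m_i\le(1+1/\ell)K/n+\ell k$ for all $i$, w.o.p.

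Since $K\ge n^{1/4}$, Lemma A.1 applies, given $Q$, to the variables $\sigma_u\omega^a$ with $u\in Q_L$. It yields $\|\hat A(\omega)\|^2=(1+o(1))K$ for every $\omega$. The same holds for $\mathcal B$. By (3), $\mathcal L_0\in\mathfrak C$ with probability $1-o(1)$.

**Step 3: A set that overlaps the clique.** Suppose that (5) holds, and put $H_{uv}=\sigma_u\sigma_v\mathcal L'_{i,j,a+hb}$. Some $u\in Q_L$ satisfies
$$\sum_v\big(H_{uv}-\mathbf 1[v\in Q_R]\big)^2\le(1-c)|Q_R|.$$
Let $T=\{v:H_{uv}\ge c/4\}$ and $T_0=T\cap Q$. Then
$$|T\setminus Q|\le\frac{16|Q_R|}{c^2},\qquad|Q_R\setminus T|\le\frac{1-c}{(1-c/4)^2}|Q_R|\le(1-c/2)|Q_R|.$$
Thus $|T_0|\ge cK/4$ and $|T_0|/|T|\ge c^3/34$.

**Step 4: The clique.** Let $q'=(1+q)/2$. Call a vertex outside $Q$ *exceptional* for $S\subseteq Q$ if it has more than $q'|S|$ neighbors in $S$. For fixed $S$ with $|S|\ge cK/4$, vertices are exceptional independently, each with probability at most $e^{-c'K}$, where $c'>0$ is constant.

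Choose a constant $J$ with $4^KW^Je^{-c'JK}\to0$. With probability $1-o(1)$, every such $S$ has fewer than $J$ exceptional vertices, and $Q$ itself has none.

Sample $\lceil2\log W/\log(1/q')\rceil$ vertices of $T$ independently. With probability at least $W^{-C}$, all lie in $T_0$. Given this, an outside vertex that is not exceptional for $T_0$ is adjacent to all of them with probability at most $W^{-2}$. So, with conditional probability at least $1-1/W$, their common closed neighborhood consists of $Q$ and fewer than $J$ other vertices. In the graph induced on this set, $Q$ is exactly the set of vertices of degree at least $2K-1$.

Repeat polynomially many times for each $u$, and return a clique of size $2K$. With probability $1-o(1)$, $Q$ is the only such clique. Indeed, $G-Q$ has clique number $O(\log W)$, and $Q$ has no exceptional vertex. This contradicts PC($q$). ∎

## C Proof of Theorem 4.2

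In the next three lemmas, $\mathcal L_0$ has the unconditioned law (7). Note that $nNp^2=\theta$ and $K\ge n^{1/4}$. Each entry of $\mathcal L_0$ has mean $\delta=Np^2=\theta/n$.

**Lemma C.1.** *There is an event $\mathsf G$, depending only on $(\mathcal A,\mathcal B)$ and holding w.o.p., on which Theorem 4.2(a) holds, $\|\mathcal L_0\|_\infty\le\ell^C$, and both $\|\mathcal A\|_1$ and $\|\mathcal B\|_1$ are $(1+o(1))K$.*

Write $L_e$ for the entry of $\mathcal L_0$ at position $e$, and fix $x=L_{e_0}$. Define the formal power series
$$\Lambda(w)=\mathbb E\prod_e(1+w_e)^{L_e},\qquad\Lambda_x(w)=\mathbb E\,x\prod_e(1+w_e)^{L_e}.$$
Let $\kappa(e_1,\dots,e_d)$ be the derivative of $\Lambda_x/\Lambda$ at $0$ with respect to $w_{e_1},\dots,w_{e_d}$. Put
$$S_d=\sum_{e_1,\dots,e_d}\kappa(e_1,\dots,e_d)^2 .$$
The next lemma is a Poisson form of the cumulant bound of Schramm and Wein [11].

**Lemma C.2.** *Every polynomial $f$ of degree at most $D$ satisfies*
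$$\mathbb E(f(\mathcal X)-x)^2\ge\mathbb Ex^2-\sum_{d=0}^D\frac{S_d}{d!\,\tau^d}.$$

**Lemma C.3.** *For every $d\ge0$, we have $S_d\le\delta^2\,((d+1)!)^{12}\,\theta^{\max(2\sqrt d-2,\,0)}$.*

The random tensor in Theorem 4.2 is (7) conditioned on $\mathsf G$. Part (a) is then immediate.

**Proof of (b).** For $4\le d\le D$, we have $2\sqrt d-2\ge d/\sqrt D$ and $(d+1)!\le(D+1)^d$. By Lemma C.3 and (6),
$$\frac{S_d}{\tau^d}\le\delta^2\Big(\frac{(D+1)^{12}\theta^{1/\sqrt D}}\tau\Big)^d\le\delta^22^{-d}.$$
The terms with $d\le3$ contribute at most $C\delta^2$. Since $\mathbb Ex^2\ge\mathbb Ex=\delta$, Lemma C.2 shows that $g=F_{e_0}(\mathcal X)-x$ obeys
$$\mathbb Eg^2\ge(1-C\delta)\,\mathbb Ex^2. \tag{9}$$

It remains to condition on $\mathsf G$. By (6), $D\le\ell^2$. The variable $g$ is a polynomial of degree at most $2D$ in at most $n^C$ independent Poisson variables, with means in $[n^{-C},1]$.

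The monic orthogonal (Charlier) polynomials for a Poisson law of mean $\beta\le1$ are
$$\mathrm{Ch}_j(s)=\sum_{i=0}^j\binom ji(s)_i(-\beta)^{j-i},$$
where $(s)_i$ is the falling factorial. The $L^2$ norm of $\mathrm{Ch}_j$ is $\sqrt{j!\beta^j}$. Its $L^4$ norm is at most $(Cj)^j$, because $|\mathrm{Ch}_j(s)|\le(s+1)^j$.

So $g$ is a combination of at most $n^{CD}$ orthonormal products, each with $L^4$ norm at most $n^{CD}$. It follows that $\|g\|_{L^4}\le e^{C\ell^3}\|g\|_{L^2}$, and hence
$$\mathbb E\,g^2\mathbf 1_{\mathsf G^c}\le\mathbb P(\mathsf G^c)^{1/2}\|g\|_{L^4}^2=o(1)\,\mathbb Eg^2 .$$
With (9), this gives $\mathbb E\,g^2\mathbf 1_{\mathsf G}\ge(1-o(1))\,\mathbb E\,x^2\mathbf 1_{\mathsf G}$. Summing over $e_0$ proves (b).

**Proof of (c).** Consider the tensors $\mathcal L'=\mathcal A'*\mathcal B'^*$ whose factors have nonnegative integer entries and $\|\mathcal A'\|_1,\|\mathcal B'\|_1\le2K$. There are at most $(nN+1)^{4K}$ of them. Among those with $\mathcal L'\le\mathcal X$ entrywise, return one that maximizes $\|\mathcal L'\|_1$.

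Feasibility requires $\mathcal E_0\ge(\mathcal L'-\mathcal L_0)_+$. Given $\mathcal L_0$, this has probability at most $\tau^{\|(\mathcal L'-\mathcal L_0)_+\|_1}$, and $\tau<\log2<1$. By a union bound, with probability $1-o(1)$ every feasible $\mathcal L'$ has $\|(\mathcal L'-\mathcal L_0)_+\|_1\le CK\ell$.

Since $\mathcal L_0$ is feasible, the maximizer has $\|\mathcal L'\|_1\ge\|\mathcal L_0\|_1$. Hence $\|\mathcal L'-\mathcal L_0\|_1\le2CK\ell$. Also $\|\mathcal L'-\mathcal L_0\|_\infty\le\|\mathcal X\|_\infty\le\ell^C$ with probability $1-o(1)$. Finally, $\|\mathcal L_0\|_F^2\ge\|\mathcal A\|_1\|\mathcal B\|_1\ge K^2/2$. These three bounds give (c). ∎

## D Proofs of Some Lemmas

### D.1 Proof of Lemma C.2

The products of Charlier polynomials of mean $\tau$ have generating function
$$\Theta(s,w)=\prod_ee^{-\tau w_e}(1+w_e)^{s_e}=\sum_\alpha \mathrm{Ch}_\alpha(s)\frac{w^\alpha}{\alpha!}.$$
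They are orthogonal under the law of $\mathcal E_0$, with squared norms $\alpha!\,\tau^{|\alpha|}$. Write $\Lambda_x/\Lambda=\sum_\alpha\kappa_\alpha w^\alpha/\alpha!$, and define the certificate
$$\psi=\sum_{|\alpha|\le D}\frac{\kappa_\alpha \mathrm{Ch}_\alpha(\mathcal E_0)}{\alpha!\,\tau^{|\alpha|}},\qquad\text{so that}\qquad\mathbb E\psi^2=\sum_{d=0}^D\frac{S_d}{d!\,\tau^d}.$$
We have $\Theta(\mathcal X,w)=\Theta(\mathcal E_0,w)\prod_e(1+w_e)^{L_e}$. Independence gives
$$\mathbb E\,\psi\,\Theta(\mathcal X,w)=\Lambda(w)\sum_{|\alpha|\le D}\kappa_\alpha\frac{w^\alpha}{\alpha!},\qquad\mathbb E\,x\,\Theta(\mathcal X,w)=\Lambda_x(w).$$
These series agree through degree $D$. The $\mathrm{Ch}_\alpha$ with $|\alpha|\le D$ span the polynomials of degree at most $D$, so $\mathbb E\,xf(\mathcal X)=\mathbb E\,\psi f(\mathcal X)$. Therefore
$$\mathbb E(f-x)^2=\mathbb E(f-\psi)^2+\mathbb Ex^2-\mathbb E\psi^2\ge\mathbb Ex^2-\mathbb E\psi^2.\qquad∎$$

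### D.2 Proof of Lemma C.3

Put $R=(d+1)!$. We use that an $m$-element set has at most $m!$ partitions.

**Step 1: Lifting.** Consider the complete bipartite graph with left vertices $(i,a)$ and right vertices $(j,b)$, where $a,b\in\mathbb Z_N$. For an edge $f=((i,a),(j,b))$, put $Y_f=A_{ia}B_{jb}$ and $\pi(f)=(i,j,a-b)$. By (2), $L_e=\sum_{\pi(f)=e}Y_f$.

Let $\tilde\kappa(f_0,\dots,f_d)$ be the derivative at $0$, with respect to $z,y_{f_1},\dots,y_{f_d}$, of the formal series
$$\log\mathbb E\Big[(1+z)^{Y_{f_0}}\prod_f(1+y_f)^{Y_f}\Big].$$
Substituting $y_f=w_{\pi(f)}$ shows that $\kappa(e_1,\dots,e_d)$ is the sum of $\tilde\kappa$ over all lifts of $e_0,\dots,e_d$. A common shift of all delays preserves both $\pi$ and $\tilde\kappa$. So, for one fixed lift $f_0$ of $e_0$,
$$\kappa(e_1,\dots,e_d)=N\sum_{\pi(f_l)=e_l,\ 1\le l\le d}\tilde\kappa(f_0,\dots,f_d). \tag{10}$$

If the edges $f_0,\dots,f_d$ form a disconnected graph, then $\tilde\kappa=0$. Indeed, after all other variables are set to zero, the expectation factors over the components.

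**Step 2: One cumulant.** Suppose that the edges span $v$ vertices. We claim that
$$|\tilde\kappa(f_0,\dots,f_d)|\le R^4p^{\max(v,2\sqrt d)}. \tag{11}$$
The moment–cumulant formula reads
$$\tilde\kappa=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{I\in\Pi}M(I),$$
where $\Pi$ ranges over the partitions of $\{0,\dots,d\}$. Here $M(I)$ is the derivative of the expectation with respect to the variables indexed by $I$.

Regard $A_{ia}$ and $B_{jb}$ as numbers of particles at the vertices. Then $M(I)$ is the expected number of ways to choose, for each $l\in I$, one particle at each end of $f_l$, so that the pairs chosen for $l\ne0$ are distinct.

There are at most $(|I|!)^2$ patterns of coincidence among the chosen particles. A realizable pattern with $s$ distinct particles has expected count $p^s$, since the $j$th factorial moment of Poisson($p$) is $p^j$. The number $s$ is at least the number of vertices spanned by $I$. Also $s\ge2\sqrt{|I\setminus\{0\}|}$, because $s$ particles form at most $s^2/4$ left–right pairs.

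Multiplying over the blocks gives $\prod_IM(I)\le R^2p^{\max(v,2\sqrt d)}$. There are at most $R$ partitions, each with coefficient at most $R$ in modulus. This proves (11).

**Step 3: Summation.** The endpoints of $f_0,\dots,f_d$ have at most $R^2$ patterns of coincidence. An edge is determined by its projection and one endpoint. So each pattern yields at most one connected lift in (10). By Cauchy–Schwarz,
$$S_d\le N^2R^2\sum_{f_1,\dots,f_d}\tilde\kappa(f_0,\dots,f_d)^2 .$$
A pattern with $v$ vertices is realized by at most $(nN)^{v-2}$ sequences. With $s=\max(v,2\sqrt d)\ge2$,
$$(nN)^{v-2}p^{2s}\le p^4(nNp^2)^{s-2}\le p^4\theta^{\max(2\sqrt d-2,\,0)}.$$
Using (11) and summing over the patterns gives the lemma, since $N^2p^4=\delta^2$. ∎

### D.3 A Bound for Random Delays

Lemma C.1 needs the following estimate.

**Lemma D.1.** *Fix $d\ge1$. Let $\Phi(z)=\sum_gc_gz^g$ be a Laurent polynomial in $z_1,\dots,z_T$ whose exponent vectors satisfy $\|g\|_1\le d$. Let $a_1,\dots,a_T$ be independent and uniform on $\mathbb Z_N$. Let $\Gamma$ be the set of $N$th roots of unity of order greater than $d$. For every $t$, the variable*
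$$Y=\frac1N\sum_{\omega\in\Gamma}\omega^{-t}\,\Phi(\omega^{a_1},\dots,\omega^{a_T})$$
*satisfies $\|Y\|_{L^k}\le Ck^d\big(\|c\|_\infty+\|c\|_2/\sqrt N\big)$.*

*Proof.* Expand $|Y|^k$ and take expectations. Since $\Gamma$ is closed under inversion,
$$\mathbb E|Y|^k\le\sum_{g_1,\dots,g_k}\prod_l|c_{g_l}|\cdot N^{-k}\,\#\Big\{(\omega_l)\in\Gamma^k:\ \prod_l\omega_l^{g_l(s)}=1\text{ for all }s\Big\}.$$
Let $H$ be the matrix with columns $g_1,\dots,g_k$, with its zero rows deleted. There are at most $(dk+1)(2dk+1)^{dk}$ possible matrices $H$. Fix one, and let $r$ be its rank over $\mathbb Q$.

If a row of $H$ has just one nonzero entry, then the count is zero, by the definition of $\Gamma$. So assume that every row has at least two.

Choose a nonsingular $r\times r$ minor. Its determinant has modulus at most $d^r$. By the Smith normal form, its kernel modulo $N$ has at most $d^r$ elements. Hence the count is at most $d^kN^{k-r}$.

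Let $J$ consist of a basis chosen among the columns of $H$, together with a basis chosen among the remaining columns. Then $|J|\le2r$. Every row has a nonzero entry in the first basis. If it has only one there, it also has one in the second basis. So every row has at least two nonzero entries in $J$.

Now sum over the increasing placements of the rows of $H$ in $\{1,\dots,T\}$. Bound the factors outside $J$ by $\|c\|_\infty$. Regard each factor in $J$ as a function of the positions of its own nonzero rows, set to zero unless these positions increase. Its $\ell_2$ norm is at most $\|c\|_2$.

Each position occurs in at least two of these functions. Summing out one position at a time by Hölder's inequality, as in [13], bounds the sum of their product by $\|c\|_2^{|J|}$. Thus $H$ contributes at most
$$d^kN^{-r}\|c\|_2^{|J|}\|c\|_\infty^{k-|J|}\le d^k\big(\|c\|_\infty+\|c\|_2/\sqrt N\big)^k .$$
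Sum over $H$ and take $k$th roots. ∎

### D.4 Proof of Lemma C.1

Each statement about $\mathcal A$ below also holds for $\mathcal B$.

**Step 1: Counts.** W.o.p., all entries of $\mathcal A$ are at most $k$, and $K_A=\|\mathcal A\|_1$ lies within $K/\ell$ of $K$. Apply (8) after truncating the entries at $k$. W.o.p., $\|\mathcal L_0\|_\infty\le\ell^C$, and for every $i$,
$$m_i:=\sum_aA_{ia}\le\sum_aA_{ia}^2\le m_*:=(1+1/\ell)(1+p)K/n+\ell k^3 .$$
Note that $m_*/K_A\le n^{-1/5}$. Also $m_*^2\le\ell^CN$, since $K^2/n^2\le N$.

**Step 2: Standard incoherence.** Condition on the row counts, assuming $m_i\le m_*$ and $|K_A-K|\le K/\ell$. The particles then have independent uniform delays $a_s$, and $\hat A_i(\omega)$ is the sum of $\omega^{a_s}$ over the particles in row $i$.

Let $x_A(\omega)=\|\hat A(\omega)\|^2/K_A$. By Lemma A.1, w.o.p.,
$$|x_A(\omega)-1|\le n^{-1/12}\quad\text{for all }\omega\ne1. \tag{12}$$
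Also $x_A(1)=\sum_im_i^2/K_A\ge1$. So the tubal rank is one, and (3) gives the required bound on $\eta$.

**Step 3: Polynomial approximation.** Fix $i,j,t$. Then
$$(\mathcal U*\mathcal V^*)_{ijt}=\frac1N\sum_\omega\omega^{-t}\,\frac{\hat A_i(\omega)\overline{\hat B_j(\omega)}}{\sqrt{K_AK_B}}\;x_A(\omega)^{-1/2}x_B(\omega)^{-1/2}. \tag{13}$$
The fraction has modulus at most $2m_*^2/K\le\ell^CN/K$.

Let $P$ be the Taylor polynomial of $x^{-1/2}$ at $1$, of degree $d_0=\lceil12\gamma\rceil$. On the range (12), its error is at most $C/N$. Put $d=4d_0+2$.

In (13), discard the at most $d^2$ roots of order at most $d$, which include $\omega=1$. In the other terms, replace both inverse square roots by $P$. The total change is at most $\ell^C/K$. What remains is the variable $Y$ of Lemma D.1 for $\Phi(z,z')=\Phi_A(z)\Phi_B(1/z')$, where
$$\Phi_A(z)=\frac{Z_i(z)}{\sqrt{K_A}}\,P\Big(\frac1{K_A}\sum_lZ_l(z)Z_l(1/z)\Big),\qquad Z_l(z)=\sum_{s\text{ in row }l}z_s .$$
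The polynomial $\Phi_B$ is defined in the same way, with row $j$.

**Step 4: The coefficients.** Let $c^A$ be the coefficient vector of $\Phi_A$. Its $\ell_2$ norm is the $L^2$ norm of $\Phi_A$ on the torus. By Hölder's inequality and Lemma A.1,
$$\|c^A\|_2\le C\sqrt{m_i/K}.$$

We claim that $\|c^A\|_\infty\le C/\sqrt K$. This is immediate if $m_i\le d$. Otherwise, observe that in every monomial of $\Phi_A$ the exponents in row $i$ sum to one. The monomial therefore involves a nonempty proper subset of the $m_i$ variables in that row. Permuting those variables produces at least $m_i$ distinct monomials with the same coefficient. So $m_i\|c^A\|_\infty^2\le\|c^A\|_2^2$, which proves the claim.

The coefficients of $\Phi$ are products of those of $\Phi_A$ and $\Phi_B$. Thus
$$\|c\|_\infty\le C/K,\qquad\|c\|_2\le Cm_*/K\le\ell^C\sqrt N/K.$$
Lemma D.1 gives $|Y|\le\ell^C/K$ w.o.p. A union bound over $i,j,t$ yields $\|\mathcal U*\mathcal V^*\|_\infty\le\ell^C/K$. Hence $\nu\le\ell^CnN/K^2=\ell^C/\theta$. ∎
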